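# Triangle Scaling Kernels on Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial Bregman methods are often analyzed under the triangle scaling property (TSP) of the kernel, and constraints are often handled by a Legendre kernel whose domain is the constraint set. We ask whether every convex set carries a kernel that serves both purposes. The answer is no. In large dimension we construct a convex body on which no Legendre kernel has the TSP with any positive exponent. In the plane the exponent $1/2$ is always attainable, but the exponent $1$ is not. If a constant factor is allowed in the TSP, every open convex set in $\mathbb R^n$ carries a Legendre kernel with exponent $1$ and factor $18n^2$. This exponent is optimal unless the set is the whole space, and some bodies require a factor of order at least $\sqrt n/\log n$. We also obtain a planar body with no jointly convex Legendre divergence, and a convex cone with no barrier of negative curvature.

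## 1 Introduction

### 1.1 Problem statement

Consider the composite problem
$$
\inf_{x\in\overline C}\ \{F(x)+G(x)\},
$$
where $C\subseteq\mathbb R^n$ is nonempty, open and convex. For $C=\mathbb R^n$, Godeme [6] analyzes an inertial Bregman proximal gradient method whose kernel $\psi$ has the TSP with an exponent $\kappa\in\,]1,2]$. That paper suggests treating constraints by taking $\psi$ to be a barrier for $C$. It also notes that it is unclear how common the TSP is. This leads to a question about the constraint set itself.

> *Does every open convex set carry a Legendre kernel with the triangle scaling property, and with which exponent?*

**Definition 1.1 (Triangle scaling).** Let $\psi:C\to\mathbb R$ be convex and differentiable, and let $D_\psi(y,z)=\psi(y)-\psi(z)-\langle\nabla\psi(z),y-z\rangle$. We say that $\psi$ satisfies $\mathrm{TSP}(\kappa,M)$, with *exponent* $\kappa\in\mathbb R$ and *gain* $M\ge1$, if
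$$
D_\psi\big((1-a)x+ay,\ (1-a)x+az\big)\le Ma^\kappa D_\psi(y,z)\qquad\forall x,y,z\in C,\ \forall a\in\,]0,1]. \tag{1.1}
$$

The TSP of [9, 6] is the case $M=1$, $\kappa>0$. Both papers also mention the version with a constant factor. We allow $\kappa\le0$ because the case $\kappa=0$ occurs in interior-point theory.

### 1.2 Prior work

**Triangle scaling.** Hanzely, Richtárik and Xiao [9] introduced the TSP and derived the rate $O(k^{-\kappa})$ from it. They observed that a jointly convex divergence satisfies $\mathrm{TSP}(1,1)$. Joint convexity had been characterized by Bauschke and Borwein [2]. The rate $O(1/k)$ cannot be improved for general kernels [4], nor, up to a logarithm, for the entropy on a simplex of large dimension [1]. Acceleration under other geometric conditions is studied in [16, 17]. These works ask what a kernel allows an algorithm to do. We know of no earlier study of which domains admit a triangle scaling kernel.

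**Barriers.** The analogous existence question for self-concordance has a positive answer: the universal barrier of Nesterov and Nemirovskii [12], whose parameter is at most $n$ by Lee and Yue [10]. Self-scaled barriers [13] and hyperbolic barriers [8] also satisfy a long-step Hessian estimate, which gives $\mathrm{TSP}(0,1)$. Nesterov and Tunçel [14] call the underlying property *negative curvature*.

**Borrowed ideas.** Our bodies are self-affine, in the spirit of de Rham's convex curves [3]. One existence proof uses Dudley's parametrization of a convex boundary by the metric projection [5], and another uses a standard Baire argument [7]. The kernel of Theorem 3.2 is modeled on the classical representation of entropy as an integral of shifted logarithms.

### 1.3 Contributions

**Bodies without triangle scaling.** For $n\ge1.2\cdot10^6$ we give an explicit convex body in $\mathbb R^n$ on which no Legendre kernel has the TSP (Theorem 4.1). Such bodies are dense, although a Baire-generic body carries a kernel with exponent $1$.

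**An entropy on every convex set.** Every open convex set carries a Legendre kernel with $\mathrm{TSP}(1,18n^2)$ (Theorem 3.2). A gain that grows polynomially with the dimension is unavoidable for every fixed positive exponent (Theorem 4.2).

**The planar case.** With unit gain, the exponent $1/2$ is attainable on every planar convex set (Theorem 3.3). On some planar body, no exponent close to $1$ is attainable (Theorem 4.3).

### 1.4 Paper organization

Section 2 fixes the notation. Section 3 states the existence results and Section 4 the obstructions. Appendix A collects the tools, and Appendices B and C contain the proofs.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the Loewner order. A convex body is a compact convex set with nonempty interior. A kernel on a body means a kernel on its interior. When $\psi$ is smooth enough, we write
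$$
H_z=\nabla^2\psi(z),\qquad H_z[h,k]=\langle H_zh,k\rangle,\qquad N_z(h)=H_z[h,h]^{1/2},
$$
and $T_z$ denotes the third derivative of $\psi$ at $z$. Throughout, $p=2-\kappa$.

### 2.2 General definitions

**Definition 2.1 (Legendre kernel).** A differentiable convex function $\psi:C\to\mathbb R$ is *essentially smooth* if $\|\nabla\psi(z_k)\|\to\infty$ whenever $z_k\in C$ converges to a boundary point of $C$. It is a *Legendre kernel on $C$* if it is also strictly convex.

By [15, Lemma 26.2], essential smoothness is equivalent to
$$
\lim_{t\downarrow0}\ \frac{d}{dt}\psi\big(b+t(x-b)\big)=-\infty\qquad\forall b\in\operatorname{bd}C,\ \forall x\in C. \tag{2.1}
$$

For $\kappa\le2$, let $\mathcal T=\mathcal T(C,\kappa,M)$ be the set of differentiable convex functions on $C$ that satisfy (1.1). Let $\mathcal S\subset\mathcal T$ consist of those that are $C^\infty$ and have a positive definite Hessian.

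**Remark 2.2.**

- Property (1.1) persists when $\kappa$ decreases.
- The set $\mathcal T$ is a convex cone that contains $\|\cdot\|^2$. It is stable under averaging, and under composition with affine maps that send $C$ into $C$.
- Inequality (1.1) says that $z\mapsto Ma^\kappa\psi(z)-\psi((1-a)x+az)$ is convex. For $\psi$ of class $C^2$ it is therefore equivalent to
$$
H_{(1-a)x+az}\preceq Ma^{-p}H_z\qquad\forall x\in\overline C,\ \forall z\in C,\ \forall a\in\,]0,1]. \tag{2.2}
$$
Boundary points $x$ are allowed by continuity.

## 3 Existence of Kernels

### 3.1 The range of exponents

We begin with an elementary restriction.

**Proposition 3.1.** *Let $\psi$ be a Legendre kernel on $C$ that satisfies $\mathrm{TSP}(\kappa,M)$.*

1. *If $C\ne\mathbb R^n$, then $\kappa\le1$.*
2. *If $C=\mathbb R^n$ and $M=1$, then $\psi$ is quadratic.*

See Appendix B.1 for the proof. In particular, with unit gain, the range $\kappa\in\,]1,2]$ of [6] contains only quadratic Legendre kernels. For constrained problems the question concerns $\kappa\le1$.

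### 3.2 An entropy on every convex set

**Theorem 3.2.** *Every nonempty open convex set $C\subseteq\mathbb R^n$ carries a $C^2$ Legendre kernel that satisfies $\mathrm{TSP}(1,18n^2)$.*

The proof is in Appendix B.2. The kernel is a weighted sum of barriers of the outer parallel sets of $C$. The model is the half-line, where $\int_0^\infty(x+\varepsilon)^{-2}\,d\varepsilon=1/x$ is the second derivative of $x\log x$.

### 3.3 Kernels with unit gain

**Theorem 3.3.** *Let $n\ge2$.*

1. *Every nonempty open convex set in $\mathbb R^n$ carries a Legendre kernel that satisfies $\mathrm{TSP}\big(\frac{3-n}2,1\big)$. In the plane, this is the TSP with exponent $1/2$.*
2. *The convex bodies that carry a Legendre kernel with $\mathrm{TSP}(1,1)$ contain a dense $G_\delta$ set for the Hausdorff metric.*

The proof is in Appendix B.3.

## 4 Obstructions to Triangle Scaling

### 4.1 A family of self-affine bodies

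Let $n=m+1\ge2$ and $0<\delta\le1/64$. Write $z=(x,y)\in\mathbb R^m\times\mathbb R$. Let $U=\{\pm e_1,\dots,\pm e_m\}$, and identify $u\in U$ with $(u,0)\in\mathbb R^n$. For a word $\omega=(u_0,u_1,\dots)\in U^{\mathbb N}$, with shift $\sigma\omega=(u_1,u_2,\dots)$, set
$$
s_\omega=\sum_{j\ge0}3^{-j}u_j,\qquad t_\omega=\sum_{j\ge0}\delta^j\langle s_{\sigma^j\omega},u_j\rangle,\qquad \ell_\omega(x,y)=y-\langle s_\omega,x\rangle+t_\omega .
$$
Define
$$
E=\{z:\ \ell_\omega(z)\ge0\ \ \forall\omega\},\qquad C_{n,\delta}=\operatorname{int}\Big\{z\in E:\ \|z\|_\infty\le\frac1{24\delta}\Big\}.
$$
Each of the affine maps
$$
A_u(x,y)=\big(u+3\delta x,\ 3\delta\langle u,x\rangle+\delta y\big),\qquad u\in U, \tag{4.1}
$$
sends $C_{n,\delta}$ onto a small copy of itself that touches the boundary.

### 4.2 Large dimension

**Theorem 4.1 (No exponent with unit gain).** *Let $\kappa\le1$ and $n\ge30\cdot200^{2-\kappa}$. No Legendre kernel on $C_{n,1/64}$ satisfies $\mathrm{TSP}(\kappa,1)$. In particular, if $n\ge1.2\cdot10^6$, no Legendre kernel on this set has the TSP with any positive exponent.*

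**Theorem 4.2 (The gain must grow).** *Let $n\ge4097$ and $\delta=(n-1)^{-1/2}$. If a Legendre kernel on $C_{n,\delta}$ satisfies $\mathrm{TSP}(\kappa,M)$ with $\kappa\in\,]0,1]$, then*
$$
M\ \ge\ \frac{\kappa\sqrt{n-1}}{3200\,\log(2n)}.
$$

The proofs are in Appendices C.2 and C.3, and they share one mechanism. A positive semidefinite form that is bounded on a cube of large dimension is small in some coordinate direction $u$. Triangle scaling then prevents the kernel from building up curvature on the way to the copy $A_uC_{n,\delta}$. Repeating this choice inside the copy leads to the boundary along a sequence with bounded gradients.

### 4.3 The planar case

**Theorem 4.3.** *There exist $\delta>0$ and $\kappa_0<1$ such that no Legendre kernel on $C_{2,\delta}$ satisfies $\mathrm{TSP}(\kappa_0,1)$. In particular, no Legendre kernel on this planar set has a jointly convex Bregman divergence.*

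The proof is in Appendix C.4. In the plane there need be no direction of small curvature. We show instead that the Hessian cannot grow at the maximal rate towards both copies.

### 4.4 Consequences and remaining gaps

**Corollary 4.4.** *Let $n\ge1.2\cdot10^6$.*

1. *The convex bodies in $\mathbb R^n$ that carry no Legendre kernel with the TSP form a dense meagre set.*
2. *Let $K=\{(tz,t):z\in\overline{C}_{n,1/64},\ t\ge0\}$. There is no convex $C^3$ function $f$ on $\operatorname{int}K$ that tends to $+\infty$ at the boundary, satisfies $f(tw)=f(w)-\nu\log t$ for some constant $\nu$, and has negative curvature, that is, $D^3f(w)[h]\preceq0$ for all $w\in\operatorname{int}K$ and $h\in K$.*

See Appendix C.5 for the proof.

**Remark 4.5.** Three quantities remain undetermined.

- The least gain that makes the exponent $1$ attainable on all bodies in $\mathbb R^n$ has order between $\sqrt n/\log n$ and $n^2$.
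- The least dimension of a body without the TSP lies between $3$ and $1.2\cdot10^6$. We have not optimized the upper value.
- The best exponent attainable with unit gain on all planar sets lies in $[1/2,1[$.

## Appendix A. Triangle Scaling Toolbox

**Lemma A.1 (Comparison of Hessians).** *Let $Q\subset C$ be compact. There is a constant $c$ such that $H_z\preceq cH_{z'}$ for all $z,z'\in Q$ and all $\psi\in\mathcal S$. If $B$ is a closed cube centered at $0$ and $z_0+B\subset C$, then*
$$
\max_{h\in B}\ \{\psi(z_0+h)+\psi(z_0-h)-2\psi(z_0)\}
$$
*lies between two positive multiples of $\|H_{z_0}\|$, uniformly over $\psi\in\mathcal S$.*

*Proof.* Choose $a>0$ so small that $x=z+\frac a{1-a}(z-z')\in C$ for all $z,z'\in Q$. Then $z=(1-a)x+az'$, and (2.2) applies. The second claim follows because the second difference equals $\int_{-1}^1(1-|t|)H_{z_0+th}[h,h]\,dt$. ∎

**Lemma A.2 (Smoothing).** *Suppose $0\in C$ and $\psi\in\mathcal T$. There are $\psi^k\in\mathcal S$ such that $\psi^k\to\psi$ and $\nabla\psi^k\to\nabla\psi$ locally uniformly. For each $z_0\in C$, the sequence $\nabla^2\psi^k(z_0)$ is bounded.*

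*Proof.* For $k\ge2$, let $\rho_k$ be a smooth probability density with compact support in $k^{-1}C$, with supports shrinking to $0$. Set
$$
\psi^k(z)=\int\psi\big((1-k^{-1})z+w\big)\rho_k(w)\,dw+k^{-1}\|z\|^2 .
$$
Then $\psi^k\in\mathcal S$ by Remark 2.2. Convergence follows from the continuity of $\psi$ and $\nabla\psi$. Lemma A.1 bounds the Hessians. ∎

**Lemma A.3 (Third derivatives).** *Let $M=1$, $\psi\in\mathcal S$ and $z\in C$.*

1. *For every $x\in\overline C$, we have $T_z[x-z]\preceq pH_z$.*
2. *If $z\pm h\in\overline C$, the derivative of $z\mapsto N_z(h)$ in any direction $v$ is at most $\frac p2N_z(v)$ in absolute value.*

*Proof.* For the first claim, differentiate (2.2) at $a=1$. If $z\pm h\in\overline C$, it gives $-pH_z\preceq T_z[h]\preceq pH_z$. By the symmetry of $T_z$,
$$
|\partial_vN_z(h)^2|=|T_z[v,h,h]|=|T_z[h,v,h]|\le pN_z(v)N_z(h).
$$
For $h\neq0$, divide by $2N_z(h)$. ∎

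## Appendix B. Proofs of the Existence Results

### B.1 Proof of Proposition 3.1

(1) Let $b\in\operatorname{bd}C$, $z\in C$ and $g(t)=\psi(b+t(z-b))$. By continuity, (1.1) holds with $x=b$. Apply it to the points $z$ and $(b+z)/2$ in both orders, and add the two inequalities. This gives
$$
g'(a)-g'(a/2)\le Ma^{\kappa-1}\big(g'(1)-g'(1/2)\big).
$$
If $\kappa>1$, summing over $a=2^{-j}$ shows that $g'$ is bounded below. This contradicts (2.1).

(2) For $a<1$, any $w\in\mathbb R^n$ can be written as $(1-a)x+az$. Hence $D_\psi(w+ah,w)\le a^\kappa D_\psi(z+h,z)$ for all $w,z,h$. Letting $a\to1$ shows that $D_\psi(w+h,w)$ does not depend on $w$. Neither does its gradient in $h$, which is $\nabla\psi(w+h)-\nabla\psi(w)$. The continuous map $\nabla\psi$ is therefore affine. ∎

### B.2 Proof of Theorem 3.2

We may assume $C\neq\mathbb R^n$. For an open convex set $Q\ne\mathbb R^n$ and $x\in Q$, put
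$$
|h|_{Q,x}=\inf\{\tau>0:\ x\pm h/\tau\in Q\}.
$$
If $Q$ contains no line, it has an $n$-self-concordant barrier $f$ [12, 10]. Write $\|h\|_x^2=\nabla^2f(x)[h,h]$. We use two standard properties of such barriers [11, Theorems 4.1.5 and 4.2.5]:

- if $\|h\|_x<1$, then $x+h\in Q$;
- if $x+h\in Q$ and $\langle\nabla f(x),h\rangle\ge0$, then $\|h\|_x\le n+2\sqrt n$.

The sign condition holds for one of $\pm h$, so
$$
|h|_{Q,x}^2\le\nabla^2f(x)[h,h]\le9n^2|h|_{Q,x}^2 . \tag{B.1}
$$
If $Q$ contains lines, we obtain a function satisfying (B.1) by factoring out the lineality space.

**Construction.** For $j\in\mathbb Z$, let $Q_j=C+2^j\mathbb B$, where $\mathbb B$ is the open unit ball. Let $f_j$ satisfy (B.1) on $Q_j$. After subtracting an affine function, we may assume that $f_j$ and $\nabla f_j$ vanish at a fixed point of $C$. Define
$$
\psi=\tfrac12\|\cdot\|^2+\sum_{j\in\mathbb Z}2^jf_j\qquad\text{on }C .
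$$
By (B.1), $\|\nabla^2f_j(x)\|\le9n^2(\operatorname{dist}(x,\operatorname{bd}C)+2^j)^{-2}$. The series thus converges locally uniformly, together with its first two derivatives. So $\psi$ is $C^2$ and strictly convex.

**Triangle scaling.** Let $x,z\in C$ and $w=(1-a)x+az$. Choose the integer $k\ge0$ with $2^{-k-1}<a\le2^{-k}$. Then
$$
(1-a)x+aQ_{j+k}\subseteq C+a2^{j+k}\mathbb B\subseteq Q_j ,
$$
so $|h|_{Q_j,w}\le a^{-1}|h|_{Q_{j+k},z}$. By (B.1), $\nabla^2f_j(w)\preceq9n^2a^{-2}\nabla^2f_{j+k}(z)$. Multiply by $2^j$, sum, and shift the index:
$$
\sum_j2^j\nabla^2f_j(w)\preceq9n^2a^{-2}2^{-k}\sum_j2^j\nabla^2f_j(z)\preceq\frac{18n^2}{a}\sum_j2^j\nabla^2f_j(z).
$$
Hence (2.2) holds with $p=1$ and $M=18n^2$.

**Essential smoothness.** Let $b\in\operatorname{bd}C$, $x\in C$ and $h=x-b$. Let $\nu$ be an inner unit normal at $b$, and put $\rho=\langle\nu,h\rangle>0$. Since $Q_j\subseteq\{\langle\nu,\cdot-b\rangle>-2^j\}$, we have
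$$
|h|_{Q_j,b+th}\ge\frac{\rho}{t\rho+2^j}\qquad\text{for }t\in\,]0,1].
$$
The single term with $t\rho/2<2^j\le t\rho$ gives $H_{b+th}[h,h]\ge\rho/(8t)$. This is not integrable at $0$, so (2.1) holds. ∎

### B.3 Proof of Theorem 3.3

For $p\ge1$, define $\varphi$ on $]0,\infty[$ by $\varphi''(t)=t^{-p}$ and $\varphi(1)=\varphi'(1)=0$. Set $\varphi'(0)=-\infty$.

**Lemma B.1.** *Let $\mu$ be a finite measure on the affine functions $\ell$ that have a unit gradient and are positive on $C$. Assume that $\int\ell(x)^2\,d\mu<\infty$ for $x\in C$, and that*
$$
\int_{\{\ell(b)<1\}}\varphi'(\ell(b))\,d\mu(\ell)=-\infty\qquad\forall b\in\operatorname{bd}C. \tag{B.2}
$$
*Then $\psi=\frac12\|\cdot\|^2+\int\varphi\circ\ell\,d\mu$ is a Legendre kernel on $C$ that satisfies $\mathrm{TSP}(2-p,1)$.*

*Proof.* Since $\ell\ge\operatorname{dist}(\cdot,\operatorname{bd}C)$ on $C$, we may differentiate under the integral:
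$$
H_z=\mathrm{Id}+\int\ell(z)^{-p}\,\nabla\ell\,\nabla\ell^{\top}\,d\mu .
$$
The inequality $\ell((1-a)x+az)\ge a\ell(z)$ now gives (2.2).

Fix $b\in\operatorname{bd}C$ and $x\in C$, and put $\rho=\operatorname{dist}(x,\operatorname{bd}C)$. As $t\downarrow0$, the derivative of $t\mapsto\varphi(\ell(b+t(x-b)))$ decreases to $\varphi'(\ell(b))(\ell(x)-\ell(b))$. Where $\ell(b)<\min(1,\rho/2)$, this limit is at most $\frac\rho2\varphi'(\ell(b))$. Monotone convergence and (B.2) give (2.1). ∎

*Proof of (1).* We may assume $C\ne\mathbb R^n$. Let $\pi$ be the projection onto $\overline C$. For $w\notin\overline C$, set
$$
\ell^w(x)=\frac{\langle w-\pi w,\ \pi w-x\rangle}{\|w-\pi w\|}.
$$
Then $0<\ell^w(x)\le\|w-x\|$ for $x\in C$. Let $\mu$ be the image under $w\mapsto\ell^w$ of the Gaussian measure restricted to $\mathbb R^n\setminus\overline C$.

Let $b\in\operatorname{bd}C$ have an outer unit normal $\nu$. Consider $w=b+\tau\nu+\xi$ with $\tau\in[1,2]$, $\xi\perp\nu$ and $\|\xi\|\le1$. Then $\|w-\pi w\|\ge1$ and $\langle\nu,\pi w-b\rangle\le0$, so
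$$
\ell^w(b)\le\langle\xi-(\pi w-b),\ \pi w-b\rangle\le\|\xi\|^2/4 .
$$
For $p=(n+1)/2$, the quantity $-\varphi'(\ell^w(b))$ is therefore at least a positive multiple of $\|\xi\|^{-(n-1)}$. This is not integrable near $0$ in $\mathbb R^{n-1}$. Hence (B.2) holds, and $2-p=(3-n)/2$.

*Proof of (2).* Let $\mathcal O_j$ be the set of bodies $Q$ for which there are finitely many affine functions $\ell_1,\dots,\ell_q$ with unit gradients such that
$$
0<\ell_i<1+\operatorname{diam}Q\ \text{ on }Q,\qquad \min_i\ell_i<\exp(-2^jq)\ \text{ on }\operatorname{bd}Q .
$$
This set is open. It contains every polytope, as one sees by moving the facet hyperplanes slightly outwards. The space of bodies is locally compact and polytopes are dense in it, so $\bigcap_{j\ge1}\mathcal O_j$ is a dense $G_\delta$.

For $Q$ in this intersection, let $\mu$ give mass $2^{-j}/q_j$ to each of the $q_j$ functions at level $j$. Take $p=1$, so that $\varphi'=\log$. Each level contributes at most $-1$ to the integral in (B.2), and Lemma B.1 applies. ∎

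## Appendix C. Proofs of the Obstructions

In this appendix $C=C_{n,\delta}$, and $L_u$ is the linear part of $A_u$. The word $u\omega$ is obtained by placing $u$ in front of $\omega$.

### C.1 Geometry and renormalization

**Lemma C.1.**

1. *We have $\|L_uh\|_\infty\le4\delta\|h\|_\infty$, and each $\ell_\omega$ is $\frac52$-Lipschitz for $\|\cdot\|_\infty$.*
2. *We have $\ell_{u\omega}\circ A_u=\delta\ell_\omega$ and $\ell_\omega(0)\in[\frac12,2]$. For $v\in U\setminus\{u\}$, we have $\ell_{u\omega}(v)\ge\frac12$.*
3. *The set $\overline C$ contains the cube $\{\|z\|_\infty\le\frac15\}$ and the points $(1+\frac\delta3)u$, $u\in U$.*
4. *We have $A_uC\subseteq C$ for all $u\in U$. Hence $\psi\circ A_u\in\mathcal S$ whenever $\psi\in\mathcal S$.*

*Proof.* Claim (1) follows from (4.1) and $\|s_\omega\|_1\le3/2$.

For (2), the definitions give
$$
s_{u\omega}=u+\tfrac13s_\omega,\qquad t_{u\omega}=\langle s_{u\omega},u\rangle+\delta t_\omega .
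$$
Substituting these into $\ell_{u\omega}\circ A_u$ yields $\delta\ell_\omega$. Since $\langle s_{u\omega},u\rangle\in[\frac12,\frac32]$, we have $t_\omega\in[\frac12,2]$. Finally, $\ell_{u\omega}(v)\ge\langle s_{u\omega},u-v\rangle$. This is at least $1-\frac13\cdot\frac32=\frac12$ if $v\perp u$, and at least $1$ if $v=-u$.

The first part of (3) follows from (1) and (2). Since $u=A_u0$, claim (2) also gives $\ell_\omega(u)\ge\delta/2$ for every $\omega$. Hence $\ell_\omega((1+\frac\delta3)u)\ge\frac\delta2-\frac\delta3\cdot\frac32=0$.

For (4), let $z\in\overline C$. Then $\|A_uz-u\|_\infty\le\frac16$, so $\|A_uz\|_\infty\le\frac76\le\frac1{24\delta}$. We have $\ell_{u\omega}(A_uz)=\delta\ell_\omega(z)\ge0$. For $v\ne u$, we have $\ell_{v\omega}(A_uz)\ge\frac12-\frac5{12}>0$. Thus the invertible map $A_u$ sends $\overline C$ into $\overline C$, and hence $C$ into $C$. ∎

The next lemma reduces each of the three theorems to a one-step inequality.

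**Lemma C.2 (Renormalization).** *Fix $z_0\in C$ and $\theta\in\,]0,1[$. Let $J:\mathcal S\to\mathbb R$ lie between two fixed positive multiples of $\|\nabla^2\psi(z_0)\|$. Suppose that*
$$
\forall\psi\in\mathcal S\ \ \exists u\in U:\qquad J(\psi\circ A_u)\le\theta\delta\,J(\psi). \tag{C.1}
$$
*Then every $\psi\in\mathcal T$ has bounded gradients along some sequence in $C$ that converges to a point of $\operatorname{bd}E$. In particular, no element of $\mathcal T$ is essentially smooth.*

*Proof.* The constants $c$ below do not depend on $\psi$ or $j$.

First let $\psi\in\mathcal S$. Iterating (C.1) gives $u_0,u_1,\dots$ such that
$$
J(\psi_j)\le(\theta\delta)^jJ(\psi),\qquad\text{where }\psi_j=\psi\circ A^{(j)},\quad A^{(j)}=A_{u_0}\circ\dots\circ A_{u_{j-1}} .
$$
The linear part of $A^{(j)}$ is
$$
L^{(j)}(x,y)=\big((3\delta)^jx,\ (3\delta)^j\langle s,x\rangle+\delta^jy\big),\qquad s=\sum_{i<j}3^{-i}u_i .
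$$
Its inverse is $(x,y)\mapsto\big((3\delta)^{-j}x,\ \delta^{-j}(y-\langle s,x\rangle)\big)$, which has norm at most $c\delta^{-j}$.

Put $z_j=A^{(j)}z_0$. Apply Lemma A.1 to $\psi_j$ on the union of the segments $[z_0,A_uz_0]$, $u\in U$. This gives
$$
\|\nabla\psi(z_{j+1})-\nabla\psi(z_j)\|\le c\,\delta^{-j}\|\nabla\psi_j(A_{u_j}z_0)-\nabla\psi_j(z_0)\|\le c\,\theta^jJ(\psi).
$$
Let $Z_j\subset C$ be the finite set of images of $z_0$ under all compositions of $j$ maps $A_u$. Summing the last estimate yields
$$
\min_{z\in Z_j}\|\nabla\psi(z)-\nabla\psi(z_0)\|\le c\,\|\nabla^2\psi(z_0)\|\qquad\forall j. \tag{C.2}
$$

Now let $\psi\in\mathcal T$. Apply (C.2) to the approximations of Lemma A.2 and pass to the limit for each fixed $j$. We obtain points $z_j\in Z_j$ with $\sup_j\|\nabla\psi(z_j)\|<\infty$.

By Lemma C.1(2), for each $j$ some word $\omega$ satisfies $\ell_\omega(z_j)\le c\delta^j$. Since $\ell_\omega$ has slope $1$ in $y$, we get $\operatorname{dist}(z_j,\operatorname{bd}E)\le c\delta^j$. As $C$ is bounded, a subsequence converges to a point of $\overline C\cap\operatorname{bd}E\subseteq\operatorname{bd}C$. ∎

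### C.2 Proof of Theorem 4.1

Here $M=1$ and $\delta=1/64$. We verify (C.1) with $z_0=0$ and
$$
J(\psi)=\max_{\|h\|_\infty\le1}H_0[h,h].
$$
Let $\psi\in\mathcal S$ and $S=J(\psi)^{1/2}$. Averaging $H_0[h,h]$ over $h\in\{\pm1\}^m\times\{0\}$ gives $\sum_{i\le m}H_0[e_i,e_i]\le S^2$. Hence some $u\in U$ satisfies $N_0(u)\le S/\sqrt m$.

Let $b=\frac{193}{192}u$, which lies in $\overline C$ by Lemma C.1(3). Consider the path $w_a=(1-a)b$ for $a\in[\frac1{193},1]$. It joins $w_1=0$ to $w_{1/193}=u$. By (2.2),
$$
N_{w_a}(b)\le a^{-p/2}N_0(b).
$$
Let $\|h\|_\infty\le1$. Convexity and Lemma C.1(3) give $w_a\pm\frac a5h\in\overline C$. By Lemma A.3(2),
$$
\Big|\frac d{da}N_{w_a}(h)\Big|\le\frac{5p}2\,a^{-1-p/2}N_0(b).
$$
Integrating gives
$$
N_u(h)\le(1+\varepsilon)S,\qquad \varepsilon=5\cdot\frac{193}{192}\cdot\frac{193^{p/2}}{\sqrt m}.
$$
The assumption on $n$ gives $m\ge29\cdot200^p$, so $\varepsilon<1$. By Lemma C.1(1),
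$$
J(\psi\circ A_u)=\max_{\|h\|_\infty\le1}N_u(L_uh)^2\le16\delta^2(1+\varepsilon)^2S^2=\frac{(1+\varepsilon)^2}4\,\delta\,J(\psi).
$$
This is (C.1), and Lemma C.2 applies. The last claim of the theorem is the case $\kappa=0$, combined with Remark 2.2. ∎

### C.3 Proof of Theorem 4.2

Here $\delta=m^{-1/2}$. Lemma A.3 is not available when $M>1$, so we work with function values. Let $B=\{\|z\|_\infty\le\frac16\}\subset C$, $z_0=0$ and
$$
J(\psi)=\max_{h\in B}\ \{\psi(h)+\psi(-h)-2\psi(0)\}.
$$
By Lemma A.1, this functional is admissible in Lemma C.2. Let $\psi\in\mathcal S$ and write $J=J(\psi)$. Subtracting an affine function changes neither side of (C.1), so we assume $\psi(0)=0$ and $\nabla\psi(0)=0$. Then $\psi\ge0$ on $C$ and $\psi\le J$ on $B$.

**Step 1: a point with a small Hessian.** Put $q=2\log(2n)$ and
$$
\chi(z)=\frac1q\log\Big(\frac1n\sum_{i=1}^n\cosh(6qz_i)\Big).
$$
Then $\chi(0)=0$ and $\chi\ge\frac12$ on $\operatorname{bd}B$. The Hessian of a log-sum-exp function is a variance, so $\nabla^2\chi(z)[h,h]\le36q\|h\|_\infty^2$.

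The function $\psi-2J\chi$ vanishes at $0$ and is nonpositive on $\operatorname{bd}B$. It therefore attains its maximum over $B$ at an interior point $z_*$. At this point,
$$
N_{z_*}(h)\le S\|h\|_\infty\quad\forall h,\qquad\text{where }S^2=144\log(2n)\,J .
$$
Averaging over signs as in Appendix C.2 gives $u\in U$ with $N_{z_*}(u)\le S/\sqrt m=\delta S$. For $h\in B$ we have $A_uh=u+L_uh$ and $\|L_uh\|_\infty\le2\delta/3$. Hence
$$
N_{z_*}(A_uh)^2\le\big(\tfrac53\delta S\big)^2=400\,\delta^2\log(2n)\,J. \tag{C.3}
$$

**Step 2: a quadratic bound on all of $C$.** Let $w\in C$, $t\in[0,1[$ and $a=(1-t)/2$. The point $x=(tw-az_*)/(1-a)$ is a convex combination of $w$ and $-z_*$, so it lies in $C$. Since $tw=(1-a)x+az_*$ and $p<2$, inequality (2.2) gives $H_{tw}\preceq4M(1-t)^{\kappa-2}H_{z_*}$. By Taylor's formula,
$$
\psi(w)=\int_0^1(1-t)H_{tw}[w,w]\,dt\le\frac{4M}\kappa N_{z_*}(w)^2. \tag{C.4}
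$$

**Step 3: conclusion.** Since $\psi\ge0$, inequalities (C.3) and (C.4) give
$$
J(\psi\circ A_u)\le2\max_{h\in B}\psi(A_uh)\le\frac{3200\,M\log(2n)}{\kappa\sqrt m}\ \delta J .
$$
If $M$ is smaller than the bound in the theorem, this is (C.1). Lemma C.2 then excludes Legendre kernels. ∎

### C.4 Proof of Theorem 4.3

Here $n=2$, $U=\{\pm1\}$, $M=1$ and $p\in[1,2]$. Every $o(1)$ refers to $\delta\to0$ and is uniform in $p$ and in the normalized kernel.

Put $Y=\delta^{-1/2}$, $z_0=(0,Y)$, $e=(0,1)$, $f=(1,0)$ and $\varepsilon=10^{-7}$. For small $\delta$, Lemma C.1 shows that the cube $\{\|z-z_0\|_\infty\le Y/4\}$ lies in $C$. We use the functional
$$
J(\psi)=H_{z_0}[e,e]+\varepsilon H_{z_0}[f,f].
$$
Let $\psi\in\mathcal S$, scaled so that $H:=H_{z_0}$ has trace $1$. Write $W=H[e,e]$. Then $H\preceq\mathrm{Id}$ and $J(\psi)=W+\varepsilon(1-W)\in[\varepsilon,1]$.

For $u=\pm1$, define
$$
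v=(u,0),\qquad g_u=\frac{z_0-v}{Y}=e+o(1),\qquad w_a=v+aYg_u,\qquad P_u(a)=a^pH_{w_a}.
$$
By (2.2) with $x=v$, the matrix $P_u(a)$ is nondecreasing in $a\in\,]0,1]$, and $P_u(1)=H$. Let
$$
\Delta_u=(H-P_u(\delta))[g_u,g_u]\ge0 .
$$
This measures how far the Hessian falls short of maximal growth along the segment. The Cauchy–Schwarz inequality for the positive semidefinite form $H-P_u(a)$ gives
$$
\big|(H-P_u(a))[h,g_u]\big|\le\|h\|\sqrt{\Delta_u}\qquad\forall h,\ \forall a\in[\delta,1]. \tag{C.5}
$$

**Step 1: one of the two shortfalls is large.** Let $d_u=(-u,-\frac12)$. We claim that $v+\tau d_u\in\overline C$ for $0\le\tau\le\frac15$. If $\omega$ begins with $u$, then $s_\omega u\ge\frac12$, so $\ell_\omega$ is nondecreasing in the direction $d_u$. Otherwise $\ell_\omega(v)\ge\frac12$, and Lemma C.1(1) applies. This proves the claim.

For $a\in[\delta,3\delta]$ and small $\delta$, we have $aY\le\frac15$. Lemma A.3(1) at $w_a$, with $x=v+aYd_u$, gives
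$$
aY\,T_{w_a}[d_u-g_u,g_u,g_u]\le pH_{w_a}[g_u,g_u].
$$
We also have $aP_u'(a)=a^p\big(pH_{w_a}+aY\,T_{w_a}[g_u]\big)$. By the symmetry of $T_{w_a}$, it follows that
$$
aP_u'(a)[d_u-g_u,g_u]\le pP_u(a)[d_u,g_u].
$$
Divide by $a$, integrate over $[\delta,3\delta]$, and use (C.5) on both sides:
$$
-2\|d_u-g_u\|\sqrt{\Delta_u}\le p\log3\,\Big(H[d_u,g_u]+\|d_u\|\sqrt{\Delta_u}\Big).
$$
Since $p\log3\ge1$ and $2\|d_u-g_u\|+\|d_u\|\le5$, we get $-H[d_u,g_u]\le5\sqrt{\Delta_u}$.

Now $d_1+d_{-1}=-e$. Adding the two inequalities gives $W\le5(\sqrt{\Delta_1}+\sqrt{\Delta_{-1}})+o(1)$. Fix the sign $u$ with the larger $\Delta_u$. Then
$$
P_u(\delta)[e,e]=W-\Delta_u+o(1)\le W-\frac{W^2}{100}+o(1). \tag{C.6}
$$

**Step 2: the tangential direction.** Let $f_u=(1,u)$. Since $z_0\pm\frac Y4f_u\in C$, convexity gives $w_a\pm\frac{aY}4f_u\in\overline C$. Lemma A.3(2) and (2.2) yield
$$
\Big|\frac d{da}N_{w_a}(f_u)\Big|\le2p\,a^{-1-p/2}N_{z_0}(g_u).
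$$
Integrating over $[\delta,1]$ gives $N_{w_\delta}(f_u)\le N_{z_0}(f_u)+4\delta^{-p/2}N_{z_0}(g_u)$. Therefore
$$
P_u(\delta)[f_u,f_u]\le16W+o(1). \tag{C.7}
$$

**Step 3: conclusion.** We have $L_ue=\delta e$ and $L_uf=3\delta f_u$. Moreover $w_\delta=A_uz'$, where $z'=(-u/3,Y+1)$ satisfies $\|z'-z_0\|_\infty=1$. Apply (2.2) to $\psi\circ A_u$, with $x=z_0+\frac Y4(z_0-z')$ and $a=Y/(Y+4)$. This gives
$$
\nabla^2(\psi\circ A_u)(z_0)\preceq(1+4/Y)^p\,L_u^\top H_{w_\delta}L_u .
$$
Together with (C.6) and (C.7),
$$
J(\psi\circ A_u)\le\delta^{2-p}\Big(W-\frac{W^2}{100}+144\,\varepsilon W+o(1)\Big).
$$
On the other hand,
$$
J(\psi)-\Big(W-\frac{W^2}{100}+144\,\varepsilon W\Big)=\varepsilon-145\,\varepsilon W+\frac{W^2}{100}\ge\varepsilon-25\cdot145^2\varepsilon^2\ge\frac\varepsilon2 .
$$
Since $J(\psi)\le1$, we can fix $\delta$ so small that, for all $p\in[1,2]$ and all $\psi\in\mathcal S$, the chosen sign satisfies
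$$
J(\psi\circ A_u)\le\delta^{2-p}(1-\varepsilon/4)\,J(\psi).
$$
Then choose $p>1$ with $\delta^{1-p}(1-\varepsilon/4)<1$. Condition (C.1) holds, and the theorem follows with $\kappa_0=2-p$.

Finally, a jointly convex divergence satisfies $\mathrm{TSP}(1,1)$ because $D_\psi(x,x)=0$. It would therefore satisfy $\mathrm{TSP}(\kappa_0,1)$. ∎

### C.5 Proof of Corollary 4.4

Let $C=C_{n,1/64}$. By Appendix C.2, Lemma C.2 applies to $\mathcal T(C,0,1)$.

(1) Meagreness follows from Theorem 3.3(2). For density, it suffices to approximate a full-dimensional polytope $P$. The question is affinely invariant, so we may assume that $P$ has a vertex at $0$ and lies in the cone $\{y\ge\frac32\|x\|_\infty\}$. This cone is contained in $\eta E$ for every $\eta>0$. Hence
$$
Q_\eta=\operatorname{conv}(P\cup\eta\overline C)\subseteq\eta E,
$$
and $Q_\eta\to P$ as $\eta\to0$.

Suppose that $\psi$ has the TSP on $\operatorname{int}Q_\eta$. Then $\psi(\eta\,\cdot)\in\mathcal T(C,0,1)$. By Lemma C.2, $\nabla\psi$ is bounded along a sequence in $\eta C$ that converges to a point of $\operatorname{bd}(\eta E)$. This point lies in $\operatorname{bd}Q_\eta$, so $\psi$ is not a Legendre kernel.

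(2) Suppose that $f$ exists. Negative curvature and logarithmic homogeneity give
$$
\nabla^2f\big((1-a)w+aw'\big)\preceq\nabla^2f(aw')=a^{-2}\nabla^2f(w')\qquad\forall w,w'\in\operatorname{int}K .
$$
Thus $\psi=f(\cdot,1)$ belongs to $\mathcal T(C,0,1)$. Along the sequence $(z_j)$ given by Lemma C.2, the values $\psi(z_j)\le\psi(0)+\langle\nabla\psi(z_j),z_j\rangle$ are bounded above. This contradicts the assumption that $f$ tends to $+\infty$ at the boundary. ∎
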